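# Spectral Conditions for the Convergence of Scalar Multistep Iteration Schemes

Claude

*Autonomous unpublished manuscript*

Stationary scalar $l$-step iterations with a fixed point are examined under the assumption that the Jacobian has spectral radius at most $q$ everywhere. On a compact interval no $q>0$ guarantees convergence for all $l$: for large $l$ we construct smooth processes with an attracting 4-cycle and $q=l^{-a}$, where $a>0$ is an absolute constant. In contrast, there is an absolute constant $q_0>0$ such that every continuously differentiable process of this kind on the whole real line with $q\le q_0$ is globally convergent, whatever the value of $l$.

## INTRODUCTION

Argyros and Szidarovszky [1, Theorem 2.9], extending a result of Wu and Brown [11], derive global convergence on a compact convex set from a bound on the norm of the derivative. For local convergence of a stationary process they observe that the spectral radius may replace the norm [1, Remark 1 after Theorem 2.11]. We ask how far this replacement can be carried in the global theory of their $l$-step processes.

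For general maps this is the discrete Markus–Yamabe problem, which has a negative answer [3, 4]. For scalar $l$-step processes, Cima, Gasull, and Mañosas [5] proved that the condition $\sum_j|\partial_jf|<1$ is sufficient and that spectral radius less than one is not. Second order counterexamples also arise in control theory [7]. These results leave open whether a *sufficiently small* spectral radius is enough, independently of $l$. The criteria of [1, 5] apply when it is below $2^{1/l}-1$, a bound which tends to zero.

The answer depends on the domain. Section 1 shows that on a compact interval the admissible bound must decay like a power of $l$. Section 2 shows that on the real line an absolute constant is admissible. Thus compactness, which is a hypothesis in [1], is here what makes counterexamples possible. We determine neither the best power nor the best constant.

## 1

### 1.1. *The Spectral Condition*

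Let $X$ be a closed interval containing $0$, and consider the process

$$x_{k+1}=f(x_k,x_{k-1},\dots,x_{k-l+1})\qquad(k\ge l-1).\tag{1.1}$$

We use the following assumptions.

$(A_1)$ The function $f:X^l\to X$ is continuously differentiable, and $f(0)=0$.

$(A_2)$ At every point of $X^l$, all roots of $\lambda^l-\sum_{j=1}^l\partial_jf\,\lambda^{l-j}$ satisfy $|\lambda|\le q$.

These roots are the eigenvalues of the Jacobian of the equivalent single-step process.

We identify a polynomial $p(z)=\sum p_jz^j$ with its coefficient vector and write $\langle p,y\rangle=\sum p_jy_j$. Put

$$F(y_0,\dots,y_l)=y_0-f(y_1,\dots,y_l),\qquad P_y(z)=\sum_{j=0}^l\partial_jF(y)z^j.$$

DEFINITION 1.1. The set $\Omega(l,q)$ consists of the real polynomials $p$ of degree at most $l$ which satisfy $p(0)=1$ and have no zeros in $|z|<1/q$.

This set is compact, and $(A_2)$ says that the gradient $P_y$ always belongs to it. Throughout the paper $C$ denotes a positive absolute constant, which may change from line to line. In particular, $C$ never depends on $l$.

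### 1.2. *A Two-Step Process with a Cycle*

We start from a two-step counterexample, in the spirit of [7], whose iteration function is constant near the cycle.

EXAMPLE 1.1. Let $\tan(3\pi/16)<q<1$. The polynomial $p_a(z)=1+a_1z+a_2z^2$ belongs to $\Omega(2,q)$ exactly when $a$ lies in the triangle $\Delta$ with vertices $(\pm2q,q^2)$ and $(0,-q^2)$. The function $h(u)=\max_{a\in\Delta}(-a\cdot u)$ is sublinear and nonnegative on $\mathbb R^2$.

Consider the 4-periodic sequence

$$x_k^*=\cos(\pi/8-k\pi/2),$$

and the five points of $\mathbb R^3$ given by the origin and the vectors $(x_k^*,x_{k-1}^*,x_{k-2}^*)$. The difference of any two of them has the form $d=\operatorname{Re}\big(c\,(1,i,-1)\big)$, where $c\neq0$ and $\arg c$ is an odd multiple of $\pi/8$. For $p_\pm=(1\pm qz)^2$, the product $\langle p_+,d\rangle\langle p_-,d\rangle$ is a positive multiple of

$$\cos^2(\arg c)-\sin^2(2\arctan q)<0.$$

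Hence one factor is negative, and so $d_0<h(d_1,d_2)$.

For each of the five points $y$, let $\varphi$ equal $y_0$ on the disc of radius $2\varepsilon$ about $(y_1,y_2)$. If $\varepsilon$ is small, the discs are disjoint and

$$\varphi(u)-\varphi(u')\le h(u-u')\tag{1.2}$$

on their union. Extend $\varphi$ to $\mathbb R^2$ by McShane's formula $\inf_{u'}\{\varphi(u')+h(u-u')\}$ (see [9]), truncate the values to $[-1,1]$, and convolve with a smooth probability density supported in the disc of radius $\varepsilon$. Each operation preserves (1.2).

The result is a smooth function $g:\mathbb R^2\to[-1,1]$ with bounded second derivatives, which has the prescribed constant values on the five discs of radius $\varepsilon$. By (1.2), $-\nabla g\in\Delta$ everywhere. Thus $g$ satisfies $(A_1)$ and $(A_2)$ with $X=\mathbb R$, and $\{x_k^*\}$ is one of its iteration sequences.

### 1.3. *Cycles with Arbitrarily Small Spectral Radius*

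THEOREM 1.1. *There is an absolute constant $C_0$ with the following property. Let $0<q\le1/2$, $L\ge2$, and*

$$l\ge(1/q)^{C_0\log L}.$$

*Then there is a $C^\infty$ function $f:[-L,L]^l\to[-3/2,3/2]$ which satisfies $(A_1)$ and $(A_2)$ with $X=[-L,L]$, and for which $\{x_k^*\}$ is an attracting 4-cycle of process* (1.1).

*Proof.* Fix $g,\Delta,\varepsilon$ as in Example 1.1 with the spectral bound $0.7>\tan(3\pi/16)$, and put $a(u)=-\nabla g(u)$. We first approximate the polynomials $p_a$ by members of $\Omega(l,q)$. We then realize the new polynomials as gradients of one function.

There is a fixed compact neighborhood $W$ of $\Delta$ in $\mathbb C^2$ such that $p_a(z)\ne0$ for $a\in W$ and $|z|\le1.4$. Write

$$\log p_a(z)=\sum_{j\ge1}h_j(a)z^j.$$

The $h_j$ are real polynomials in $a$, and $|h_j|\le C(1.4)^{-j}$ on $W$. For a positive integer $J$ define

$$S_a(z)=\sum_{j=1}^Jh_j(a)z^j,\qquad m=\lceil5q^{-J}\rceil,\qquad Q_a=(1+S_a/m)^m.$$

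If $a\in\Delta$, then $|h_j(a)|\le2(0.7)^j/j\le2$, so $|S_a(z)|\le4q^{-J}<m$ for $|z|\le1/q$. Therefore

$$Q_a\in\Omega(l,q)\qquad(a\in\Delta,\ l\ge Jm).\tag{1.3}$$

For $a\in W$ and $|z|\le1.2$ we have $|S_a|\le C$, $|S_a-\log p_a|\le C(6/7)^J$, and $|Q_a-e^{S_a}|\le C/m$. Hence $|Q_a-p_a|\le C(6/7)^J$ there. Write

$$Q_a-p_a=\sum_{j=1}^lB_j(a)z^j,\qquad H(a,y)=\sum_{j=1}^lB_j(a)y_j.$$

By Cauchy's estimates in $z$ and $a$, the function $H$ and its first two derivatives in $a$ are bounded by

$$\eta=CL(6/7)^J$$

for $a\in\Delta$ and $y\in(-2L,2L)^l$. We can choose $J\le C\log L$ so that $\eta$ is smaller than the absolute constants required below. Since $Jm\le q^{-2J-3}$, the hypothesis gives $l\ge Jm$ when $C_0$ is large enough.

We now use the method of characteristics. Put $y'=(y_1,y_2)$ and consider the equation

$$u=y'+\nabla_aH(a(u),y).\tag{1.4}$$

For small $\eta$ its right-hand side is a contraction in $u\in\mathbb R^2$. Hence it has a unique solution $u=u(y)$, which is smooth in $y$ and satisfies $|u-y'|\le\eta$. With $a=a(u(y))$, define

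$$f(y)=g(u)-a\cdot(y'-u)-H(a,y).$$

Since $dg=-a\cdot du$, we obtain

$$df=-a\cdot dy'-\sum_jB_j(a)\,dy_j-(y'-u+\nabla_aH)\cdot da.$$

The last term vanishes by (1.4). The gradient of $F$ is therefore $p_a+\sum B_j(a)z^j=Q_a$, and $(A_2)$ follows from (1.3). Furthermore, $|f|\le1+C\eta\le3/2$.

Finally, let $\eta<\varepsilon/2$, and suppose that $y'$ is within $\varepsilon/2$ of the center of one of the five discs. Then $g$ is constant near $u$, so $a=0$. Since $Q_0=p_0=1$, we have $H(0,y)=0$, and $f(y)$ is the prescribed value on that disc. Hence $f(0)=0$, and every iteration sequence starting sufficiently near the cycle $\{x_k^*\}$ falls onto it. ∎

COROLLARY. *Let $q_l$ be the supremum of the numbers $q$ for which $(A_1)$ and $(A_2)$, on any compact interval, imply that all sequences* (1.1) *converge to $0$. There is an absolute constant $a>0$ such that for all large $l$,*

$$\frac{\log2}{l}\le q_l\le l^{-a}.$$

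*Proof.* For the upper bound take $L=2$ and $a=1/(C_0\log2)$. For the lower bound, note that $(A_2)$ gives $|\partial_jf|\le\binom ljq^j$, and so

$$|x_{k+1}|\le\big((1+q)^l-1\big)\max_{0\le j<l}|x_{k-j}|.$$

This implies convergence when $q<2^{1/l}-1$, as in [1, Theorem 2.5]. ∎

*Remark.* For fixed $q$ and large $l$ one may take $L=l^b$, with $b=b(q)>0$. Thus the spectral condition may be verified on a cube polynomially larger than the range of $f$, and convergence may still fail.

## 2

### 2.1. *The Convergence Theorem on the Real Line*

The next result shows that $L=\infty$ is impossible in Theorem 1.1 when $q$ is small, however large $l$ is taken.

THEOREM 2.1. *There is an absolute constant $q_0>0$ with the following property. If $l\ge1$, $X=\mathbb R$, and $(A_1)$, $(A_2)$ hold with $q=q_0$, then every sequence* (1.1) *satisfies*

$$|x_k|\le M_l\,2^{-k}\max_{0\le j<l}|x_j|,$$

*where $M_l$ depends only on $l$.*

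*Remark* 1. Example 1.1 shows that no bound larger than $\tan(3\pi/16)=0.668\ldots$ guarantees convergence.

*Remark* 2. The process has to be stationary. Let $l\ge3$, $q=\tan(\pi/(2l))$, and $p=(1+qz)^l$, so that $\operatorname{Re}p(i)=0$. Then $x_k=\cos(k\pi/2)$ satisfies $\sum_jp_jx_{k-j}=0$ for even $k$, and $x_k=0$ for odd $k$. Both linear rules satisfy $(A_2)$, and $q\to0$ as $l\to\infty$.

*Remark* 3. The theorem does not extend to vector processes in general. Following [3], let $0<\lambda<1$, $d=x+yz$, and consider

$$(x,y,z)\mapsto(\lambda x+zd^2,\ \lambda y-d^2,\ \lambda z).$$

All eigenvalues of the Jacobian equal $\lambda$. Substitution shows that there is an orbit $(\alpha\lambda^{-k},\beta\lambda^{-2k},\lambda^k)$ with $\alpha\beta\neq0$.

The proof occupies the rest of the paper. We show that at each scale $F$ is close to a single linear form $p\in\Omega(l,q)$, in a norm adapted to $p$. These norms change little between consecutive scales, and they take the place of a Liapunov function.

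We use the notation

$$U=\{z\in\mathbb C:|z|<16\},\qquad v(z)=(1,z,\dots,z^l),$$

so that $\langle p,\operatorname{Re}(c\,v(z))\rangle=\operatorname{Re}(c\,p(z))$ for real $p$ of degree at most $l$. We always take $q<1/32$.

### 2.2. *Two Lemmas from Function Theory*

We need the following part of a theorem of Cartan [2]; see also [6].

CARTAN'S THEOREM. *Let $n$ be fixed, and consider a sequence of $n$-tuples $(\phi_1,\dots,\phi_n)$ of zero-free holomorphic functions on the unit disc with $\phi_1+\dots+\phi_n=0$. There exist a subsequence, a set $S$ of indices, and $k\in S$ such that, along the subsequence, the ratios $\phi_j/\phi_k$ $(j\in S)$ are locally uniformly bounded and $\sum_{j\in S}\phi_j/\phi_k\to0$ locally uniformly.*

LEMMA 2.1. *For every $\varepsilon>0$ there is a $q>0$ such that for every $l$ there is a $\nu>0$ with the following property. Let $p^0,\dots,p^{10}\in\Omega(l,q)$. Let $\tau_3,\dots,\tau_{10}$ be all nonnegative or all nonpositive, with $\sum|\tau_i|\le1/2$. If the coefficient vector of*

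$$p^1+p^2-2p^0-\sum_{i=3}^{10}\tau_i(p^i-p^0)\tag{2.1}$$

*has norm at most $\nu$, then $|p^1/p^2-1|\le\varepsilon$ on $U$.*

*Proof.* It suffices to obtain the bound $\varepsilon/2$ when (2.1) vanishes. The existence of $\nu$ then follows from the compactness of $\Omega(l,q)$.

Suppose that no $q$ works. Letting $q\to0$ and putting $u_i(z)=p^i(z/q)$, we obtain a sequence of identities $\sum\lambda_iu_i=0$ and points $z^*\to0$ with $|u_1(z^*)/u_2(z^*)-1|>\varepsilon/2$. Here the $u_i$ are zero-free on the unit disc, $u_i(0)=1$, and

$$\lambda_1=\lambda_2=1,\qquad\lambda_0=-2+\sum\tau_i,\qquad\lambda_i=-\tau_i\quad(i\ge3).$$

Pass to a subsequence on which the same coefficients vanish, discard those terms, and apply Cartan's theorem to $\phi_i=\lambda_iu_i$. Evaluation at $0$ gives $\sum_{j\in S}\lambda_j/\lambda_k\to0$.

The $\tau_i$ have one sign, so $S$ meets $\{0,1,2\}$. The sum $\sum_S\lambda_j$ tends to zero, and it differs by at most $1/2$ from the corresponding nonempty subsum of $-2,1,1$. Hence $S\supseteq\{0,1,2\}$.

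The functions $\phi_1/\phi_k$ and $\phi_2/\phi_k$ are therefore equicontinuous at $0$. They have the same value $1/\lambda_k$ there, of modulus at least $2/5$. Thus $u_1(z^*)/u_2(z^*)\to1$, which is a contradiction. ∎

The second lemma is a form of the series of Wolff [10].

LEMMA 2.2. *There is a sequence $\{\zeta_k\}_{k\ge1}$ in the unit disc with the following property. If $|u_j|\le2^{-j}$ for $j\ge0$, then there are numbers $b_k$ with $|b_k|\le Ck^{-10}$ such that*

$$\sum_j\phi_ju_j=\sum_kb_k\phi(\zeta_k)$$

*for every $\phi(z)=\sum\phi_jz^j$ holomorphic near the closed unit disc.*

*Proof.* Put $r_n=1-2^{-n}$, $N_n=2^{n+4}$, and $A_n=2^{-10(n-1)}$. List the points $r_n\omega$ with $\omega^{N_n}=1$ in order of increasing $n\ge1$. Those of stage $n$ have index less than $2^{n+5}$.

Suppose that $|u_j^{(n)}|\le A_nr_n^j$, as is true for $u^{(1)}=u$. Give the point $r_n\omega$ the weight

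$$b_\omega=N_n^{-1}\sum_{j<N_n}u_j^{(n)}(r_n\omega)^{-j},\qquad |b_\omega|\le A_n.$$

Then $\sum_\omega b_\omega(r_n\omega)^j=u_i^{(n)}r_n^{j-i}$, where $i$ is the remainder of $j$ modulo $N_n$. Subtract these numbers from $u_j^{(n)}$ to obtain $u_j^{(n+1)}$. This vanishes for $j<N_n$, and otherwise

$$|u_j^{(n+1)}|\le2A_nr_n^j\le2e^{-8}A_nr_{n+1}^j\le A_{n+1}r_{n+1}^j.$$

The remainders $\sum_j\phi_ju_j^{(n)}$ tend to zero, which proves the assertion. ∎

### 2.3. *Approximate Linearity in Two Complex Directions*

From now on $F$ is defined on all of $\mathbb R^{l+1}$, with gradient in $\Omega=\Omega(l,q)$. The number $\delta>0$ is assumed smaller than a suitable absolute constant.

LEMMA 2.3. *For every such $\delta$ there is a $q>0$, independent of $l$ and $F$, with the following property. Let $z_1,z_2\in U$, let $t_1,t_2\ge0$ be not both zero, and put*

$$A\xi=\operatorname{Re}\big(t_1\xi_1v(z_1)+t_2\xi_2v(z_2)\big)\qquad(\xi\in\mathbb C^2=\mathbb R^4).$$

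*Then for every $y$ there is a nonzero $L\in\mathbb R^4$ such that*

$$|F(y+A\xi)-F(y)-L\cdot\xi|\le\delta|L|\qquad(|\xi|\le1).$$

The proof maximizes a penalized second difference, a device from the theory of viscosity solutions [8]. At the maximum the gradients satisfy a relation of the form (2.1). The maximum may be very far away, and this is where $X=\mathbb R$ is needed.

*Proof.* Put $g_y(\xi)=F(y+A\xi)-F(y)$, and note that

$$|A^Tp|^2=t_1^2|p(z_1)|^2+t_2^2|p(z_2)|^2.\tag{2.2}$$

In particular $\nabla g_y$ never vanishes. Call $(y,h)$ *good* if there is an $L$ with

$$|g_y(\xi)-L\cdot\xi|\le\delta h|L|\qquad(|\xi|\le h).$$

Such an $L$ is necessarily nonzero. We shall find an $M$, independent of $y$ and $h$, such that

$$(y,h)\text{ is good if all }(y',h')\text{ with }|y'-y|\le Mh,\ 0<h'\le h/2\text{ are good.}\tag{2.3}$$

This proves the lemma. Indeed, a bad pair would generate a sequence of bad pairs $(y^n,h_n)$ with $h_n\to0$ and $y^n$ convergent. This is impossible, since the gradient is continuous and nonzero.

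Translation and the rescaling $F\mapsto F(h\,\cdot)/h$ preserve the gradient condition. Thus it suffices to prove (2.3) for $(0,1)$, with $M$ depending only on $l,q,A,\delta$. The parameters are chosen in the following order:

- $\theta=\delta/1152$, then $K$ large, then $\varepsilon\in(0,1)$ small, all depending only on $\delta$;
- $q$ from Lemma 2.1 for this $\varepsilon$;
- $\kappa>0$ small, depending also on $l$ and $A$, with $16\kappa\|A\|^2\le\theta$.

Let $B=\{y:|y|\le3\kappa^{-1/2}\}$ and $M=3\kappa^{-1/2}+5\|A\|$.

*Step* 1. For $|y|\le M$, choose a vector $L_y$ for the good pair $(y,1/2)$. If $y'=y+A\xi$ is another such point and $|\xi|\le1/4$, then the identity $g_{y'}(\eta)=g_y(\xi+\eta)-g_y(\xi)$ on $|\eta|\le1/4$ gives

$$|L_{y'}-L_y|\le4\delta|L_y|+2\delta|L_{y'}|.$$

Twenty such steps show that for $y\in B$ and $|\xi|\le5$,

$$|L_{y+A\xi}-L_y|\le C\delta|L_y|,\qquad|g_y(\xi)-L_y\cdot\xi|\le C\delta|L_y|.\tag{2.4}$$

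Similarly, vectors $L^{(j)}$ for the good pairs $(y,2^{-j})$ satisfy $|L^{(j+1)}-L^{(j)}|\le2\delta|L^{(j)}|+\delta|L^{(j+1)}|$. Hence $|L^{(j+1)}|\le\sqrt2\,|L^{(j)}|$, and

$$|g_y(\xi)|\le C|L_y|\,|\xi|^{1/2}\qquad(y\in B,\ |\xi|\le5).\tag{2.5}$$

Let $e$ range over the four coordinate vectors of $\mathbb R^4$ and their negatives, and define

$$N(y)=\Big(\sum_e\max\{g_y(e),0\}^2\Big)^{1/2}.$$

By (2.4), $|L_y|/2\le N(y)\le2|L_y|$ on $B$. Also $N\le3\|A\|\max_\Omega|p|$, a bound independent of $\kappa$. The function $N$ is continuously differentiable on $B$, with

$$\nabla N(y)=\sum_e\mu_e(P_{y+Ae}-P_y),\qquad\mu_e\ge0,\quad\sum_e\mu_e\le\sqrt8<3.\tag{2.6}$$

*Step* 2. Fix a sign, and put

$$G=\pm\frac{g_y(\eta+\xi)+g_y(\eta-\xi)}{N(y)},\qquad\Phi=G-\theta|\xi|^2-K|\eta|^2-\kappa|y|^2$$

for $y\in B$, $|\xi|\le4$, $|\eta|\le1$. We claim that $\Phi\le\theta$.

By (2.4), $|G|\le4|\eta|+1/12$. At a maximum point $\Phi\ge0$, since $\Phi$ vanishes at the origin. So $K|\eta|^2+\kappa|y|^2\le5$ there. For large $K$ it follows that $y$ and $\eta$ are interior points, that $|\eta|\le(5/K)^{1/2}$, and that $|G|\le1/6$.

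Let $p^0,p^1,p^2$ be the gradients of $F$ at $y$, $y+A(\eta+\xi)$, and $y+A(\eta-\xi)$. Differentiation in $y$ gives

$$p^1+p^2-2p^0=\pm(G\,\nabla N+2\kappa Ny).$$

We have $|2\kappa Ny|\le6N\sqrt\kappa\le\nu$ for small $\kappa$. By (2.6), Lemma 2.1 applies, and (2.2) yields

$$|A^T(p^1-p^2)|\le\varepsilon|A^Tp^2|\le\varepsilon|A^T(p^1+p^2)|.$$

Differentiation in $\eta$ gives $|A^T(p^1+p^2)|=2KN|\eta|\le2KN$. Since shrinking $\xi$ cannot increase $\Phi$, we also have $|A^T(p^1-p^2)|\ge2\theta N|\xi|$. Therefore $|\xi|\le\varepsilon K/\theta$, and by (2.5),

$$\max\Phi\le C\big(\varepsilon K/\theta+(5/K)^{1/2}\big)^{1/2}\le\theta$$

when first $K$ is large and then $\varepsilon$ is small.

*Step* 3. Use this bound with both signs, $\eta=0$, and $y=A\omega$, where $|\omega|\le4$. Since $N(A\omega)\le4|L_0|$, we obtain

$$|g_0(\omega+\xi)+g_0(\omega-\xi)-2g_0(\omega)|\le E:=72\theta|L_0|\qquad(|\xi|\le4).$$

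On any segment in the ball of radius $4$, the function $g_0$ differs from its affine interpolant by at most $E$. To see this, take $\omega$ at a point of largest absolute deviation, and $\omega+\xi$ at the nearer endpoint.

By induction on the dimension of the faces, $g_0$ differs from its affine interpolant by at most $4E$ on a regular simplex inscribed in this ball. That simplex contains the unit ball. Since $g_0(0)=0$, there is an $L$ with

$$|g_0(\xi)-L\cdot\xi|\le8E=\delta|L_0|/2\qquad(|\xi|\le1).$$

Comparison with (2.4) gives $|L|\ge|L_0|/2$. Hence $(0,1)$ is good. ∎

### 2.4. *Approximate Linearity in Many Directions*

Let $q$ be as in Lemma 2.3, and recall that $F(0)=0$.

LEMMA 2.4. *There are functions $s_\rho:U\to\mathbb C\setminus\{0\}$, $\rho>0$, with the following properties.*

(i) *For every finite family of points $z_k\in U$ and numbers $c_k\in\mathbb C$ with $\sum|c_k|^{1/2}\le\rho^{1/2}$,*

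$$\Big|F\Big(\sum_k\operatorname{Re}\frac{c_kv(z_k)}{s_\rho(z_k)}\Big)-\sum_k\operatorname{Re}c_k\Big|\le C\delta\rho.$$

(ii) *$|s_{2\rho}/s_\rho-1|\le C\delta$ on $U$.*

(iii) *$|P_0/s_\rho-1|\le C\delta$ on $U$ for all sufficiently small $\rho$.*

By continuity, (i) extends to infinite families for which the series in the argument of $F$ converges.

*Proof.* Call $s\ne0$ a $(\rho,\eta)$-*slope* at $(y,z)$ if

$$\big|F\big(y+\operatorname{Re}(cv(z)/s)\big)-F(y)-\operatorname{Re}c\big|\le\eta\rho\qquad(|c|\le\rho).$$

We establish four facts.

(a) *If $s$ is a $(\rho,\eta)$-slope and $s'$ is a $(\rho',\eta)$-slope at the same $(y,z)$, where $\rho\le\rho'\le2\rho$ and $\eta\le1/12$, then $s/s'$ and $s'/s$ are within $4\eta$ of $1$.*

Indeed, comparison at the points $y+\operatorname{Re}(wv(z))$ with $|w|=\rho/\max\{|s|,|s'|\}$ gives $|s-s'|\le3\eta\max\{|s|,|s'|\}$.

(b) *A $(\rho,6\delta)$-slope exists for every $y,z,\rho$.*

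Lemma 2.3 with $t_1=t$ and $t_2=0$ provides a number $\sigma(t)$ which is a $(t|\sigma(t)|,2\delta)$-slope. Here we use that the component of $L$ along $\xi_2$ has norm at most $\delta|L|$. Comparison gives

$$|\sigma(2t)-\sigma(t)|\le2\delta|\sigma(t)|+4\delta|\sigma(2t)|.$$

Doubling $t$ thus multiplies $t|\sigma(t)|$ by a factor in $[3/2,3]$. Some $t$ therefore has $\rho\le t|\sigma(t)|\le3\rho$, which proves (b).

Fix such a slope $s(y,\rho,z)$, and put $s_\rho(z)=s(0,\rho,z)$. Then (ii) follows from (a). So does (iii), because $P_0(z)$ is a $(\rho,6\delta)$-slope at $(0,z)$ for all $z\in U$ when $\rho$ is small.

(c) *For $s=s(y,\rho,z)$ and $|c|\le4\rho$,*

$$\big|F\big(y+\operatorname{Re}(cv(z)/s)\big)-F(y)-\operatorname{Re}c\big|\le C\delta(\rho|c|)^{1/2}.$$

Let $\tau=(|c|/\rho)^{1/2}>0$, and choose the integer $j\ge-3$ with $4\tau\le2^{-j}<8\tau$. By (a), the slope $s'=s(y,2^{-j}\rho,z)$ satisfies

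$$|s'/s-1|\le(1+24\delta)^{|j|}-1\le C\delta/\tau.$$

Thus $c'=cs'/s$ satisfies $|c'-c|\le C\delta\rho\tau$ and $|c'|\le2^{-j}\rho$. The defining inequality for $s'$, applied to $c'$, proves (c).

(d) *If $y'=y+\operatorname{Re}\big(cv(w)/s(y,\rho,w)\big)$ with $w\in U$ and $|c|\le2\rho$, then $|s(y',\rho,z)/s(y,\rho,z)-1|\le C\delta$ for all $z\in U$.*

Let $s_1=s(y,\rho,z)$ and $s_2=s(y,\rho,w)$, and use Lemma 2.3 with $t_i=4\rho/|s_i|$. It gives a $\Lambda\in\mathbb C^2$ such that

$$F\big(y+\operatorname{Re}(c_1v(z)/s_1+c_2v(w)/s_2)\big)-F(y)$$

is within $4\rho\delta|\Lambda|$ of $\operatorname{Re}(\Lambda_1c_1+\Lambda_2c_2)$ for $|(c_1,c_2)|\le4\rho$. Restriction to the two axes gives $|\Lambda_i-1|\le6\delta+4\delta|\Lambda|$, so $|\Lambda_i-1|\le C\delta$. Subtracting the values at $(c_1,c)$ and $(0,c)$ shows that $s_1$ is a $(\rho,C\delta)$-slope at $(y',z)$. Now apply (a).

To prove (i), let $y^k$ be the $k$th partial sum in the argument of $F$, with $y^0=0$. We show by induction that

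$$|s(y^k,\rho,z)/s_\rho(z)-1|\le C\delta\qquad(z\in U).\tag{2.7}$$

For the earlier indices we use only that the left-hand side is at most $1/2$, so the constant does not grow with $k$.

Let $u=\operatorname{Re}(cv(z)/s_\rho(z))$ with $|c|\le\rho$, and let $j\le k$. By (d), the ratio of $s(y^{j-1}+u,\rho,z_j)$ to $s(y^{j-1},\rho,z_j)$ is within $C\delta$ of $1$. Applying (c) at both base points, we get

$$|F(y^j+u)-F(y^{j-1}+u)-F(y^j)+F(y^{j-1})|\le C\delta(\rho|c_j|)^{1/2}.$$

Summation gives $|F(y^k+u)-F(y^k)-F(u)|\le C\delta\rho$. So $s_\rho(z)$ is a $(\rho,C\delta)$-slope at $(y^k,z)$, and (a) yields (2.7).

Finally, (2.7) and (c) give $|F(y^j)-F(y^{j-1})-\operatorname{Re}c_j|\le C\delta(\rho|c_j|)^{1/2}$. Summing over $j$ proves (i). ∎

We next show that $s_\rho$ is close to a member of $\Omega$. For $w\in U$, let $U_w$ be the closed disc with center $w$ and radius $(16-|w|)/2$.

LEMMA 2.5. *For every $\rho=2^n$, $n\in\mathbb Z$, and every $w\in U$, there is a $p\in\Omega$ with $|p/s_\rho-1|\le C\delta$ on $U_w$.*

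*Proof.* For small $\rho$ this is Lemma 2.4(iii). Suppose that it holds for $\rho/2$ and all centers, and write $s=s_\rho$. By Lemma 2.4(ii), for every $w\in U$ there is a $p_w\in\Omega$ with

$$|p_w/s-1|\le1/2\quad\text{on }U_w.\tag{2.8}$$

Only (2.8) will be used, so again the constant does not grow in the induction.

Fix $w$, and choose a maximal $(16-|w|)/8$-separated set of points $w_i$ in $U_w$. It has at most $81$ elements. The discs concentric with the $U_{w_i}$ and of half their radii cover $U_w$.

Put $e(z)=v(z)/s(z)$. If $z$ lies in the $i$th of these smaller discs, then Lemma 2.2, transferred to $U_{w_i}$, represents evaluation at $z$. Apply it to the components of $v/p_{w_i}$, use (2.8), and interlace the at most $81$ sequences of nodes. We obtain one sequence $\{z_k\}$ in $U$, with $e(z_k)$ bounded, such that for every $z\in U_w$,

$$e(z)=\sum_k\beta_k(z)e(z_k),\qquad|\beta_k(z)|\le Ck^{-10}.\tag{2.9}$$

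Multiply (2.9) by a complex number $c$, where $|c|/\rho$ is a small absolute constant, take real parts, and apply Lemma 2.4(i) to both sides. Since $\arg c$ is arbitrary,

$$\Big|\sum_k\beta_k(z)-1\Big|\le C\delta.\tag{2.10}$$

For $\xi$ in the Euclidean unit ball of $\mathbb C^m$, put $c_k=\rho\xi_k/(4k^4)$ and

$$H(\xi)=F\Big(\sum_{k\le m}\operatorname{Re}\big(c_ke(z_k)\big)\Big)-\sum_{k\le m}\operatorname{Re}c_k.$$

Then $H(0)=0$, and $|H|\le E:=C\delta\rho$ by Lemma 2.4(i). Hence $H+2E|\xi|^2$ has an interior minimum, at which $|\nabla H|\le4E$. The gradient $p$ of $F$ at the corresponding point satisfies

$$|p(z_k)/s(z_k)-1|\le C\delta k^4\qquad(k\le m).$$

By compactness, some $p\in\Omega$ satisfies this for all $k$. Pairing (2.9) with $p$ and using (2.10), we conclude that

$$|p(z)/s(z)-1|\le C\delta\sum_kk^{-6}+C\delta\qquad(z\in U_w).$$

This completes the induction. ∎

### 2.5. *Proof of Theorem* 2.1

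For $\rho=2^n$, let $p_\rho$ be the polynomial given by Lemma 2.5 on $U_0=\{|z|\le8\}$. For $p\in\Omega$ and a finitely supported real sequence $y=(y_0,y_1,\dots)$, define

$$\|y\|_p=\max_{j\ge0}4^{-j}|\langle z^jp,y\rangle|.$$

We let $F$ act on the first $l+1$ components of $y$. If $\phi$ is a polynomial and $\phi/p=\sum\psi_jz^j$, then

$$\langle\phi,y\rangle=\sum_j\psi_j\langle z^jp,y\rangle.\tag{2.11}$$

By Lemmas 2.4(ii) and 2.5, the $j$th Taylor coefficient of $p_{\rho/2}/p_\rho-1$ has modulus at most $C\delta8^{-j}$. Hence (2.11) gives

$$\|y\|_{p_{\rho/2}}\le2\|y\|_{p_\rho}.\tag{2.12}$$

Let $p=p_\rho$ and $\|y\|_p\le\gamma\rho$, where $\gamma$ is a small absolute constant. By (2.11) and Lemma 2.2, with $z_k=8\zeta_k$, there are numbers $b_k$ with $|b_k|\le C\gamma\rho k^{-10}$ such that

$$\langle\phi,y\rangle=\sum_kb_k\,\phi(z_k)/p(z_k)$$

for all polynomials $\phi$. In particular,

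$$(y_0,\dots,y_l)=\sum_k\operatorname{Re}\frac{b_kv(z_k)}{p(z_k)},\qquad\langle p,y\rangle=\sum_k\operatorname{Re}b_k.$$

For small $\gamma$, Lemma 2.4(i) applies with $c_k=b_ks_\rho(z_k)/p(z_k)$. Since $|c_k-b_k|\le C\delta|b_k|$, we obtain

$$|F(y)-\langle p,y\rangle|\le C\delta\rho\le\gamma\rho/4,\tag{2.13}$$

provided that $\delta$ is small enough. All restrictions on $\delta$ have been absolute. We now fix $\delta$, and let $q_0$ be the value of $q$ given by Lemma 2.3.

Consider an iteration sequence and its histories

$$Y_k=(x_k,x_{k-1},\dots,x_0,0,0,\dots).$$

Suppose that $k\ge l-1$ and $\|Y_k\|_p\le\gamma\rho$, where $p=p_\rho$. We have $F(Y_{k+1})=0$ and

$$\|Y_{k+1}\|_p=\max\big\{|\langle p,Y_{k+1}\rangle|,\ \|Y_k\|_p/4\big\}.$$

Let $y$ be obtained from $Y_{k+1}$ by subtracting $\langle p,Y_{k+1}\rangle$ from its leading component. Then

$$\langle p,y\rangle=0,\qquad\|y\|_p=\|Y_k\|_p/4,\qquad F(y)=-\langle p,Y_{k+1}\rangle.$$

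Thus (2.13) gives $\|Y_{k+1}\|_p\le\gamma\rho/4$. Together with (2.12), this proves that

$$\|Y_k\|_{p_\rho}\le\gamma\rho\quad\Longrightarrow\quad\|Y_{k+1}\|_{p_{\rho/2}}\le\gamma\rho/2.\tag{2.14}$$

The compactness of $\Omega$, and (2.11) with $\phi=1$, provide a constant $K_l$ such that for all $p\in\Omega$,

$$\|Y_{l-1}\|_p\le K_l\max_{j<l}|x_j|,\qquad|x_k|\le K_l\|Y_k\|_p.$$

If the initial values all vanish, there is nothing to prove. Otherwise choose the least $\rho=2^n$ with $\gamma\rho\ge K_l\max_{j<l}|x_j|$. Repeated use of (2.14) gives

$$|x_k|\le K_l\,\gamma\rho\,2^{-(k-l+1)}\le2^lK_l^2\,2^{-k}\max_{j<l}|x_j|\qquad(k\ge l-1),$$

which completes the proof. ∎
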